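# Superlinear convergence without restarts for a hybrid Dai–Liao method with exact line search, and its exact order on quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conjugate gradient (CG) methods are generally expected to converge only linearly unless they are restarted. We show that the hybrid Dai–Liao method hDL⁺ with exact line search is an exception in every dimension $n\ge2$. Consider a minimizer whose Hessian is positive definite with simple eigenvalues. For almost every third derivative, the method converges $n$-step superlinearly from a set of starting points of density one at the minimizer. It never restarts: its parameter stays above a fixed positive multiple of the Fletcher–Reeves parameter. On the corresponding quadratic with a slightly perturbed initial direction, we find the exact order, $\|g_k\|=\exp(-k^{1+1/n+o(1)})$, for a proportion of initial data that tends to one as the perturbation shrinks. The proofs show that the angle factors of hDL⁺ contract all the conserved quantities of the CG recurrence at once.

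**Keywords:** conjugate gradient method; Dai–Liao method; disturbance factor; superlinear convergence; discrete Neumann system

**Mathematics Subject Classification:** 65K05, 90C30, 37J70

## 1. Introduction

The CG method minimizes a strictly convex quadratic in $n$ variables in at most $n$ steps. On a general function, the search directions have already lost their conjugacy when the iterates reach the region where the quadratic model is accurate. The local rate therefore depends on whether the method can repair this loss.

Several studies have examined the question. Cohen [1] proved that periodic restarts give $n$-step quadratic convergence. Crowder and Wolfe [2] showed that, without restarts, a wrong initial direction can produce linear convergence even on a quadratic. Powell [9] proved that in this setting the classical method either terminates or converges only linearly. He later proposed a restart test based on the inner product of successive gradients [10]. More recently, Das Gupta et al. [3] obtained worst-case bounds for the unrestarted Polak–Ribière–Polyak and Fletcher–Reeves (FR) methods. We know of no published theorem giving generic superlinear convergence in arbitrary dimension for a CG formula that never restarts.

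In another line of work, Jiang and Jian [5] inserted disturbance factors into the CG parameter. Mehamdia et al. [7] used this idea in the hybrid Dai–Liao method hDL⁺ and studied its descent, its global convergence and its use in neural network training. Under exact line search, their parameter is the FR parameter multiplied by a factor $h(c)$. Here $c$ is the cosine of the angle between successive gradients, and $1-h(c)$ has order $c^2$.

We ask whether so mild a correction can change the local rate. It does. For exact line search and a positive definite Hessian with simple eigenvalues, we prove two results.

- For almost every third derivative and every $M>0$, hDL⁺ satisfies $\|x_{k+n}-x^*\|=O(k^{-M}\|x_k-x^*\|)$ from a set of starting points of density one at $x^*$ (Theorem 4.1).
- In the quadratic setting of [2, 9], most small perturbations of the initial direction give $\|g_k\|=\exp(-k^{1+1/n+o(1)})$ (Theorem 5.1). Thus the typical behavior is neither of Powell's two alternatives.

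Section 2 describes the conserved quantities of the CG recurrence. Section 3 shows that hDL⁺ contracts them. Section 4 proves superlinear convergence, Section 5 determines the exact order on quadratics, and Section 6 concludes.

## 2. Conjugate gradient methods

To minimize $f:\mathbb R^n\to\mathbb R$, $n\ge2$, a CG method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{2.1}$$
where $g_k=\nabla f(x_k)$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The FR parameter [4] is $\beta_k^{FR}=\|g_{k+1}\|^2/\|g_k\|^2$. Two assumptions hold throughout.

**Assumption 1.** *The function $f$ is $C^3$ near a stationary point $x^*$, and $A=\nabla^2f(x^*)$ has eigenvalues $0<\lambda_1<\dots<\lambda_n$.*

**Assumption 2.** *The point $x_0$ is close to $x^*$, $g_0^Td_0=-\|g_0\|^2$, and $\alpha_k$ is the first local minimizer along the search ray.*

Consequently $g_{k+1}^Td_k=0$ and $d_k^Ty_k=-g_k^Td_k=\|g_k\|^2$. We take $x^*=0$ and $A$ diagonal, and write $\pi_i=\prod_{j\ne i}(\lambda_i-\lambda_j)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds up to positive constants independent of the iteration index.

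For a unit vector $q$ and a vector $p$, define
$$G=q^T(A-z)^{-1}q,\qquad X=q^T(A-z)^{-1}p,\qquad W=p^T(A-z)^{-1}p,$$
and let $F(q,p)\in\mathbb R^n$ have entries
$$F_i=q_ip_i+\sum_{j\ne i}\frac{(q_ip_j-q_jp_i)^2}{\lambda_j-\lambda_i}.\tag{2.2}$$
Then $\sum_iF_i=q^Tp$. Lagrange's identity and partial fractions give
$$\Delta(z):=(2X-1)^2-4GW=1-4\sum_i\frac{F_i}{\lambda_i-z}.\tag{2.3}$$
The $F_i$ are the Uhlenbeck-type integrals of the discrete Neumann system (see Moser [8] and Ragnisco [11]). We verify their invariance directly.

**Lemma 2.1.** *If $r=(A-a)q-p$ with $a\in\mathbb R$, then*
$$X(q,r;z)=1-(a-z)G-X(q,p;z).\tag{2.4}$$
*If also $q^Tr=q^Tp$, then $F(q,r)=F(q,p)$.*

*Proof.* Put $t=a-z$, so that $r=(A-z)q-(tq+p)$. This gives (2.4). The extra condition means $a=q^TAq-2q^Tp$, and then $r^T(A-z)^{-1}r=t^2G+t(2X-1)+W$. Substitution leaves $\Delta$ unchanged. □

## 3. The hDL⁺ algorithm under exact line search

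### 3.1. The formula and the algorithm

When $g_{k+1}^Td_k\le0$, the parameter of [7, (4.1)] is
$$\beta_k=\frac{\frac{1-\tau_k}{\rho_k}\big(\|g_{k+1}\|^2-\max\{\Phi_k,0\}\big)-t\,g_{k+1}^Ts_k}{\max\{\|g_k\|^2,d_k^Ty_k\}+\mu|g_{k+1}^Td_k|}.$$
Here $c_k=g_{k+1}^Tg_k/(\|g_{k+1}\|\|g_k\|)$ and
$$\Phi_k=|c_k|c_k\|g_{k+1}\|^2,\qquad \rho_k=1-\min\{0,\varsigma|c_k|c_k\},\qquad \tau_k=\frac{|g_{k+1}^Td_k|}{-g_k^Td_k},$$
with $\varsigma\ge1$. Under Assumption 2 only this branch occurs. Whatever $t$ and $\mu$ are, it reduces to
$$\beta_k=h_k\beta_k^{FR},\qquad h_k=h(c_k),\qquad h(c)=\begin{cases}1-c^2,&c\ge0,\\ (1+\varsigma c^2)^{-1},&c<0.\end{cases}\tag{3.1}$$
The function $h$ is $C^1$, with $1-h(c)\asymp c^2$ and $|h'(c)|\lesssim|c|$.

**Algorithm 1: hDL⁺ with exact line search**

- **Step 0:** Choose $x_0$ and $d_0$, and put $k=0$. The standard choice is $d_0=-g_0$.
- **Step 1:** Compute $\alpha_k$ and $x_{k+1}$. Stop if $g_{k+1}=0$.
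- **Step 2:** Compute $d_{k+1}$ from (2.1) and (3.1), increase $k$, and return to Step 1.

### 3.2. The contraction property

Introduce the Lanczos-type variables
$$q_k=(-1)^k\frac{g_k}{\|g_k\|},\qquad B_k=\frac{\|g_{k+1}\|}{\alpha_k\|g_k\|},\qquad r_k=B_kq_{k+1},\qquad p_{k+1}=B_kq_k,$$
with $r_k=0$ if $g_{k+1}=0$. We measure the loss of conjugacy by
$$F^k=F(q_k,r_k)=F(q_{k+1},p_{k+1}),\qquad \nu_k=\sum_iF_i^k=-B_kc_k.$$
Note that $(1-h_k)B_k^2\lesssim\nu_k^2$. Let $\lambda_-I\preceq\nabla^2f\preceq\lambda_+I$ near $0$, with $\lambda_->0$, and put $\kappa=\lambda_+/\lambda_-$.

**Lemma 3.1.** *Suppose that $g_k\neq0$ and*
$$\|d_k\|\le(1+\kappa)\|g_k\|.\tag{3.2}$$
*Then $\alpha_k\asymp1$ and $\|F^k\|\lesssim B_k\asymp\|g_{k+1}\|/\|g_k\|\lesssim1$. If $g_{k+1}\ne0$, then $1-c_k^2\gtrsim1$ and $h_k\gtrsim1$. If moreover $|\nu_k|\le\lambda_-/2$, then (3.2) holds at $k+1$.*

*Proof.* From $d_k^Ty_k=\|g_k\|^2$ we get
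$$\frac{\|g_k\|^2}{\lambda_+\|d_k\|^2}\le\alpha_k\le\frac{\|g_k\|^2}{\lambda_-\|d_k\|^2}\le\frac1{\lambda_-},\qquad \|y_k\|\le\kappa\frac{\|g_k\|^2}{\|d_k\|}.$$
Since $g_{k+1}\perp d_k$, we also have $1-c_k^2\ge\|g_k\|^2/\|d_k\|^2$. With (2.2), these inequalities prove all but the last claim.

If $|\nu_k|\le\lambda_-/2$, then $|g_{k+1}^Tg_k|\le\|g_k\|^2/2$, so $\|g_{k+1}\|\le\|y_k\|$. Hence $\beta_k\|d_k\|\le\kappa\|g_{k+1}\|$. □

The next result says that the scalar $h_{k-1}$ multiplies the whole vector of integrals.

**Theorem 3.1.** *If $g_k\ne0$ and (3.2) holds at $k-1$ and $k$, then, with $a_k=O(1)$,*
$$r_k=(A-a_k)q_k-h_{k-1}p_k+O(\|g_k\|),\tag{3.3}$$
$$F^k=h_{k-1}F^{k-1}+O\big((1-h_{k-1})B_{k-1}^2+\|g_k\|\big).\tag{3.4}$$

*Proof.* For $j=k-1,k$, the $j$th search segment lies within $O(\|g_j\|)$ of $0$. Therefore $Ad_j=y_j/\alpha_j+O(\|g_j\|^2)$. Applying $A$ to $g_k=-d_k+\beta_{k-1}d_{k-1}$ gives (3.3), with $a_k=1/\alpha_k+\beta_{k-1}/\alpha_{k-1}$.

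Write $h=h_{k-1}$. By the symmetry of $A$,
$$g_{k+1}^Tg_k=\beta_{k-1}y_k^Td_{k-1}=\beta_{k-1}\alpha_k\Big(\frac{d_k^Ty_{k-1}}{\alpha_{k-1}}+O(\|g_k\|\|g_{k-1}\|^2)\Big).$$
Since $d_k^Ty_{k-1}=g_k^Tg_{k-1}-(1-h)\|g_k\|^2$, this becomes
$$q_k^Tr_k=h\,q_k^Tp_k+h(1-h)\alpha_{k-1}B_{k-1}^2+O(\|g_k\|).$$
Thus, up to the error in (3.4), $r_k$ is the vector $(A-a)q_k-hp_k$ for which Lemma 2.1 preserves $F$. Finally, (2.2) gives $F(q_k,hp_k)=hF(q_k,p_k)+O((1-h)B_{k-1}^2)$. □

## 4. Superlinear convergence

By (3.4), we must show that the product of the $h_k$ tends to zero before the error terms accumulate. Since $1-h_k\asymp\nu_k^2/B_k^2$, this requires very small values of $B_k$ to recur.

Fix $\gamma\in(0,1/8]$. An integer $K=K(n,\gamma)\ge1$ will be specified in Lemma 4.3. Call $\phi\in\mathbb R^n$ *admissible* if all $\phi_i\ne0$, $\sum_i\phi_i\ne0$, and
$$\prod_i|\phi_i\pi_i|^{z_i}\ne1\quad\text{for all }z\in\mathbb Z^n\setminus\{0\}\text{ with }\sum_iz_i=0,\ \|z\|_\infty\le K.\tag{4.1}$$
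The admissible vectors form an open cone, which is the complement of the zero set of a polynomial. This polynomial does not vanish identically on
$$\mathcal H=\Big\{\phi:\sum_i\phi_i/\lambda_i=0\Big\}.$$
Indeed, for $n\ge3$ the coordinates are pairwise nonproportional linear forms on $\mathcal H$, so unique factorization applies. For $n=2$ we have $|\phi_1\pi_1|/|\phi_2\pi_2|=\lambda_1/\lambda_2\neq1$ on $\mathcal H\setminus\{0\}$. In both cases $\sum_i\phi_i\not\equiv0$ on $\mathcal H$.

Let $\mathcal K$ be a compact set whose closed $2\varrho$-neighborhood is admissible, where $\varrho>0$. Consider a run in which, at some index $k_0$ and for a small $\varepsilon$,
$$\text{(3.2) holds},\qquad F^{k_0}\in\varepsilon\mathcal K,\qquad \|g_{k_0+1}\|\lesssim\varepsilon^2.\tag{4.2}$$
Constants below do not depend on $\varepsilon$. Define
$$\theta_{k_0}=\varepsilon,\qquad \theta_{j+1}=h_j\theta_j,\qquad \Lambda_j=\log(1/\theta_j).$$
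Call $j\ge k_0$ *regular* if (3.2) holds at $j$ and
$$\|F^j/\theta_j-F^{k_0}/\varepsilon\|\le\varrho,\qquad \|g_{j+1}\|\le\theta_j^{3/2}.$$
At a regular index, $|F_i^j|\asymp|\nu_j|\asymp\theta_j\lesssim B_j$.

We first show that a small $F$ forces near termination within $n$ steps.

**Lemma 4.1.** *Suppose that (3.2) holds for $k-1\le j<k+n$, and that $\|F^j\|+\|g_j\|\le\eta\le1$ for $k\le j<k+n$. Then $B_k\cdots B_{k+n-1}\lesssim\eta^{1/2}$.*

*Proof.* We may assume that the product is nonzero. Let $G_j,X_j$ correspond to $(q_j,p_j)$, and put $m_j=G_j/(1-h_{j-1}X_j)$. On a fixed large circle $\Gamma$, (3.3) and (2.4) give
$$1/m_j=a_j-z+X_{j+1}/G_j+O(\eta).$$
By (2.3), $X_{j+1}(1-X_{j+1})+B_j^2G_jG_{j+1}=O(\eta)$. Since $(1-h_j)B_j^2\lesssim\eta^2$, it follows that
$$1/m_j=a_j-z-B_j^2m_{j+1}+O(\eta).$$
Define $\tilde m_j$ by this recursion without the error term, starting from $\tilde m_{k+n}=m_{k+n}$. For large $\Gamma$, the function $\tilde m_k$ is analytic outside $\Gamma$ and equals $m_k+O(\eta)$ on $\Gamma$.

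Let $J$ be the Jacobi matrix with diagonal $a_k,\dots,a_{k+n-1},0$ and off-diagonal $B_k,\dots,B_{k+n-1}$. Its continued fraction shows that $\tilde m_k=((J-z)^{-1})_{11}+O(z^{-2n-2})$ at infinity.

The polynomial $P=(1-h_{k-1}X_k)\prod_i(z-\lambda_i)$ is monic of degree $n$, and $Pm_k$ is a polynomial. Hence
$$(B_k\cdots B_{k+n-1})^2=(P(J)_{n+1,1})^2\le(P(J)^2)_{11}=-\frac1{2\pi \mathrm i}\oint_\Gamma P^2(\tilde m_k-m_k)\,dz\lesssim\eta.\qquad□$$

Next we locate the small values of $B_l$. At a regular index $l$, the function (2.3) factors as
$$\Delta^l(z)=\prod_i\frac{z-\lambda_i^l}{z-\lambda_i},\qquad \lambda_i^l=\lambda_i-4F_i^l+O(\theta_l^2)\in\mathbb R.$$
Let $E_i^l$ be the closed interval between $\lambda_i$ and $\lambda_i^l$, and let $E^l=\bigcup_iE_i^l$. The logarithmic potential of the arcsine distribution on $E_i^l$ is
$$U_i^l(t)=\log\frac{|E_i^l|}4+\operatorname{arcosh}\max\Big\{1,\frac{|2t-\lambda_i-\lambda_i^l|}{|E_i^l|}\Big\},\qquad t\in\mathbb R.\tag{4.3}$$
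Write $U^l=(U_i^l)_i$. The *roots of $q_l$* are the $n-1$ zeros $\omega\in[\lambda_1,\lambda_n]$ of the monic polynomial $-G(q_l;z)\prod_i(z-\lambda_i)$. They satisfy
$$\prod_\omega|\lambda_i-\omega|=q_{l,i}^2|\pi_i|.\tag{4.4}$$
For a reference index $k$, define the following sums over these roots, where a bracket is $1$ if its statement holds and $0$ otherwise:
$$Z_l=\sum_\omega\Big([\omega\notin E^{l-1},\ X(q_l,p_l;\omega)>\tfrac12]-\tfrac12\Big)U^k(\omega),$$
$$Z_l^*=\sum_\omega\Big([\omega\notin E^{l},\ X(q_l,r_l;\omega)<\tfrac12]-\tfrac12\Big)U^k(\omega).$$
Finally, let $L(F)$ be the matrix with entries $L_{ii}=\log|F_i|$ and $L_{ij}=\log|\lambda_i-\lambda_j|$ for $i\ne j$, and let $\mathbf 1=(1,\dots,1)^T$.

The following lemma is a perturbed form of the Abel map linearization of finite-gap Jacobi operators [12].

**Lemma 4.2.** *Let $k,\dots,k'$ be regular and put $N=k'-k+1$. Suppose that $|c_l|\le\chi$ for $k\le l<k'$, where $\theta_k^{1/4}\le\chi\le\min\{1/N,1/\Lambda_k\}$. Then there is $m\in\mathbb Z^n$ with $\|m\|\lesssim N$ such that*
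$$\Big(\sum_{l=k}^{k'}\log B_l\Big)\mathbf 1=Z_{k'+1}-Z_k^*+L(F^k)m+O(N\chi^{1/4}).\tag{4.5}$$

*Proof.* Write $\theta=\theta_k$ and $L=L(F^k)$. By (3.4), $F^l=F^k+O(\chi\theta)$ for $k\le l\le k'$. Thus the endpoints of the intervals move by $O(\chi\theta)$, and (4.3) gives $U^l=U^k+O(\chi^{1/2})$ uniformly.

**Step (i): one link.** Let $G,X,W$ correspond to $(q_l,r_l)$. Let $s=\sqrt{\Delta^l}$ be the branch analytic off $E^l$ with $s(\infty)=1$. It is positive on $\mathbb R\setminus E^l$. The function
$$\mathfrak m=\frac{2X-1-s}{2G}=\frac{2W}{2X-1+s}$$
solves $Gx^2-(2X-1)x+W=0$.

For $\operatorname{Im}z>0$ and real $x$, the imaginary part of the left side is that of $(xq_l-r_l)^T(A-z)^{-1}(xq_l-r_l)$. This is positive because $|c_l|<1$. So $\mathfrak m$ is never real in the upper half-plane. Since $\mathfrak m\sim z$ at infinity, it maps that half-plane into itself.

The exponential Herglotz representation [12, Appendix B] states that
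$$\log\mathfrak m(z)=\text{const}+\int\Big(\frac1{t-z}-\frac t{1+t^2}\Big)\psi(t)\,dt,\qquad \psi(t)=\frac1\pi\arg\mathfrak m(t+\mathrm i0)\in[0,1].$$
Here $\psi$ has bounded variation because $\mathfrak m$ is algebraic. Integration by parts, with $\mathfrak m\sim z$, gives
$$\log|\mathfrak m(z)|=-\int\log|z-t|\,d\psi(t).\tag{4.6}$$

Off $E^l$, the measure $-d\psi$ has mass $1$ at each zero of $\mathfrak m$ and mass $-1$ at each pole. The two formulas for $\mathfrak m$ identify these points. The zeros are the roots of $q_{l+1}$ where $X>1/2$, the poles are the roots of $q_l$ where $X<1/2$, and all are simple.

Each interval $E_j^l$ has total mass $n_j\in\{-1,0,1\}$. On it, $U_i^l$ equals $L(F^l)_{ij}+O(\theta)$ and has variation $O(\theta)$. Since $0\le\psi\le1$, the integral of $U_i^l$ against $-d\psi$ over this interval is $n_jL(F^l)_{ij}+O(\theta)$.

Inside $E_i^l$, the function $s$ is imaginary, so $|\mathfrak m|^2=W/G=B_l^2G(q_{l+1})/G(q_l)$. Average (4.6) over the arcsine distribution on $E_i^l$, taking boundary values from above. All singularities are logarithmic, so the limit can be passed through the integrals. We obtain
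$$(\log B_l)\mathbf 1=Z_{l+1}-Z_l^*+L\,(n_1,\dots,n_n)^T+O(\chi^{1/2}).\tag{4.7}$$

**Step (ii): adjacent links.** Let $k<l\le k'$. We have $(1-h_{l-1})B_{l-1}\lesssim|c_{l-1}\nu_{l-1}|\lesssim\chi\theta$. Hence (3.3) reads $r_l=(A-a_l)q_l-p_l+O(\chi\theta)$.

At a root $\omega$ of $q_l$ whose distance from $E^k$ is at least $\chi^{1/2}\theta$, (2.4) and (2.3) give
$$2X(q_l,r_l)-1=-(2X(q_l,p_l)-1)+O(\chi^{1/2}),\qquad |2X(q_l,p_l)-1|=\sqrt{\Delta^{l-1}(\omega)}\gtrsim\chi^{1/4}.$$
Such a root contributes equally to $Z_l$ and $Z_l^*$. At any other root, (4.3) shows that $U^k(\omega)$ is a column of $L$ up to $O(\chi^{1/4})$.

Therefore $Z_l-Z_l^*$ is a bounded integer combination of columns of $L$, up to $O(\chi^{1/4})$. Summing (4.7) proves (4.5). □

**Lemma 4.3.** *There are $K=K(n,\gamma)$ and $T=T(\mathcal K,\varrho,\gamma)$ with the following property for small $\varepsilon$. If $N=\lceil T\Lambda_k\rceil$ and the indices $k,\dots,k+N-1$ are regular, then*
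$$\theta_{k+N}\le(1-\theta_k^{2\gamma})\theta_k.$$

*Proof.* Write $\theta=\theta_k$, $\Lambda=\Lambda_k$ and $\ell_i=-\log|F_i^k\pi_i|=\Lambda+O(1)$.

Choose a real trigonometric polynomial on $\mathbb R^{n-1}/\mathbb Z^{n-1}$ that has positive mean and is nonpositive outside the box $[-\gamma/20,\gamma/20]^{n-1}$. Choose $K$ so that (4.1) prevents its nonzero frequencies from being orthogonal to $b=(\ell_1-\ell_i)_{i\ge2}$. Averaging the polynomial along lines shows that every segment $\{y+\tau b:0\le\tau\le T_0\}$ meets the box. By compactness, $T_0$ is uniform. Put $T=3n(T_0+1)$.

Suppose that the conclusion fails. Then, throughout the window,
$$|c_l|\lesssim\theta^\gamma,\qquad B_l=|\nu_l|/|c_l|\gtrsim\theta^{1-\gamma}.\tag{4.8}$$
Let $S_l=-\sum_{j=k}^{l-1}\log B_j$ for $k\le l\le k+N$. For $l>k$, apply Lemma 4.2 with $k'=l-1$ and $\chi\asymp\theta^\gamma$.

The vectors $Z_l$, $Z_k^*$ and $m$ are $O(\Lambda)$, and $L=-\Lambda I+O(1)$. Subtracting two components of (4.5) therefore gives $m_i-m_j=O(1)$. It follows that $(Lm)_i=-m_i\ell_i+O(1)$.

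Choose $i$ with $q_{l,i}^2\ge1/n$. By (4.4), the roots of $q_l$ are bounded away from $\lambda_i$, so $Z_{l,i}=O(1)$. Thus every $S_l$ with $l>k$ lies within $O(1)$ of one of the $n$ progressions $Z_{k,i}^*+\ell_i\mathbb Z$.

Let $t_j=t_0+j\ell_1$ run through the first progression, with $0\le t_0<\ell_1$. For $j=\lfloor\tau\Lambda\rfloor$ and $0\le\tau\le T_0$,
$$\frac{t_j-Z_{k,i}^*}{\ell_i}\equiv\frac{t_0-Z_{k,i}^*}{\ell_i}+\tau b_i+o(1)\pmod1.$$
Hence, for some $j\le T_0\Lambda$, every progression has a point within $\gamma\Lambda/10$ of $t_j$. The interval $[t_j+\gamma\Lambda/4,\ t_j+\Lambda-\gamma\Lambda/4]$ then contains no $S_l$.

However, $S_k=0$ lies to its left. By Lemma 4.1, $S_{k+N}\ge N\Lambda/(3n)\ge(T_0+1)\Lambda^2$ lies to its right. Some increment jumps over the interval, so some $B_l\le\theta^{1-\gamma/2}$. This contradicts (4.8). □

**Lemma 4.4.** *Under (4.2) with $\varepsilon$ small, every $k\ge k_0$ is regular, and*
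$$\theta_k\lesssim(\varepsilon^{-3\gamma}+k-k_0)^{-1/(3\gamma)},\qquad \sum_k\theta_k^{1/2}\lesssim\varepsilon^{1/8}.\tag{4.9}$$
*Moreover, for $k>k_0$,*
$$\|g_{k+1}\|\gtrsim\theta_k\|g_k\|,\qquad \|g_{k+n}\|\lesssim\theta_k^{1/2}\|g_k\|.\tag{4.10}$$

*Proof.* The index $k_0$ is regular. Suppose that $k_0,\dots,k$ are regular, and divide them into consecutive windows as in Lemma 4.3.

Across a complete window starting at $j$, the quantity $\theta^{-3\gamma}$ increases by at least $3\gamma\theta_j^{-\gamma}$, which exceeds the length of the window. That length is also less than $\theta_j^{-3\gamma}$. Thus $\theta_l^{-3\gamma}\ge\frac12(\varepsilon^{-3\gamma}+l-k_0)$ for $l\le k$. This gives (4.9) up to index $k$.

Lemma 3.1 gives (3.2) at $k+1$. Dividing (3.4) by $\theta$ and summing gives
$$\|F^{k+1}/\theta_{k+1}-F^{k_0}/\varepsilon\|\lesssim\sum_{l\le k}\theta_l^{1/2}\lesssim\varepsilon^{1/8},$$
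so the left side is less than $\varrho$.

If $k+1<k_0+n$, then $\|g_{k+2}\|\lesssim\varepsilon^2\asymp\theta_{k+1}^2$. Otherwise, Lemma 4.1 gives
$$\|g_{k+2}\|\lesssim\theta_{k+1-n}^{1/2}\|g_{k+2-n}\|\lesssim\theta_{k+1}^2.$$
In both cases $\|g_{k+2}\|\le\theta_{k+1}^{3/2}$, so $k+1$ is regular. Lemmas 3.1 and 4.1 now give (4.10). □

We can now prove the first main result.

**Theorem 4.1.** *Fix $A$ as in Assumption 1. For Lebesgue-almost every symmetric trilinear form $\mathcal T$, the following holds for every $f$ satisfying Assumption 1 with $\nabla^3f(x^*)=\mathcal T$, and for every $M>0$. There is a set of starting points of density one at $x^*$ from which Algorithm 1, with $d_0=-g_0$, does not terminate and satisfies*
$$\inf_k\frac{\beta_k}{\beta_k^{FR}}>0,\qquad \frac{\|x_{k+n}-x^*\|}{\|x_k-x^*\|}=O(k^{-M}).$$

*Proof.* It suffices to treat each integer $M$. Put $\gamma=\min\{1/8,1/(6M)\}$.

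**Step (i): the first $n$ iterations.** Let $x_0=\varepsilon\xi$, with all $\xi_i\ne0$. Rescale the variables by $\varepsilon$ and the function by $\varepsilon^2$. This leaves $F^k$ unchanged, and the gradient becomes $Ax+\frac\varepsilon2\mathcal T[x,x]+o(\varepsilon)$.

Use bars for the linear CG run obtained at $\varepsilon=0$. Its gradients $\bar g_0,\dots,\bar g_{n-1}$ are nonzero and orthogonal, and $\bar x_n=0$. For $k\le n-2$ we therefore have $c_k=O(\varepsilon)$ and $h_k=1+O(\varepsilon^2)$. In particular, (3.2) holds at $n-1$.

Expanding the successive line search equations gives $x_n=\varepsilon x'+o(\varepsilon)$ in the rescaled variables. The vector $x'$ is linear in $\mathcal T$ and rational in $\xi$. By (2.2),
$$F^{n-1}=\varepsilon\Theta(\mathcal T,\xi)+o(\varepsilon),\qquad \Theta_i=-\frac{\bar g_{n-1,i}\,\lambda_ix_i'}{\bar\alpha_{n-1}\|\bar g_{n-1}\|^2},\tag{4.11}$$
locally uniformly in $\xi$. The last line search gives $x'\perp A\bar d_{n-1}$, and $A\bar d_{n-1}$ is parallel to $\bar g_{n-1}$. Hence $\Theta\in\mathcal H$.

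**Step (ii): the map $\mathcal T\mapsto\Theta$ is onto $\mathcal H$.** The vector $\bar g_{n-1}$ is orthogonal to $A\xi,\dots,A^{n-1}\xi$. Its entries are thus proportional to $1/(\lambda_i\xi_i\pi_i)$, and none is zero. It suffices to show that $x'$ takes every value modulo $\bar d_{n-1}$.

The points $\bar x_0,\dots,\bar x_{n-1}$ form a basis. We can therefore choose $\mathcal T$ with $\mathcal T[\bar x_k,\bar x_k]=0$ for $k\le n-2$ and
$$\tfrac12\mathcal T[\bar x_{n-1},\bar x_{n-1}]=v+t\bar g_{n-1},$$
for any $t\in\mathbb R$ and any $v$ orthogonal to $\bar g_{n-1}$ and $\bar d_{n-2}$. To first order, $x_{n-1}$ is then unchanged and $\beta_{n-2}$ is multiplied by $1+2\varepsilon t$. Hence
$$x'\equiv\bar\alpha_{n-1}(-v+t\bar\beta_{n-2}\bar d_{n-2})\pmod{\bar d_{n-1}}.$$
These vectors fill the quotient space.

**Step (iii): conclusion.** Substitute $\Theta$ into the polynomial that defines admissibility. By Step (ii), the result is a nonzero rational function of $(\mathcal T,\xi)$. Moreover, $\Theta$ is homogeneous of degree one in $\xi$. So, for almost every $\mathcal T$, the vector $\Theta(\mathcal T,\xi)$ is admissible on an open subset of the unit sphere of full measure.

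On any compact part of this subset, (4.2) holds with $k_0=n-1$ for all small $\varepsilon$, since $\|g_n\|\lesssim\varepsilon^2$ in the original variables. Lemmas 3.1 and 4.4 give the assertions. The compact part can have measure arbitrarily close to that of the sphere, which proves density one. □

**Remark 4.1.** The disturbance factor $\rho_k$ is responsible for half of these starting points. Suppose that it is deleted, so that $h(c)=1$ for $c\le0$. At regular indices, $c_k$ has the sign of $-\sum_i\Theta_i$. If this sign is positive, the proof is unchanged.

If it is negative, then $h_k=1$ and the error in (3.4) is $O(\|g_k\|)$. Induction with Lemma 4.1 gives $\sum_{k\ge n}\|g_k\|\lesssim\varepsilon^2$ and $F^k=F^{n-1}+O(\varepsilon^2)$. Thus $\|g_{k+1}\|\gtrsim\varepsilon\|g_k\|$, and convergence is only linear. Since $\Theta$ is odd in $\xi$, each case has density $1/2$.

## 5. The exact order on quadratic functions

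Let $f(x)=\frac12x^TAx$. Write $e_k=g_k/\|g_k\|$ and $d_k=\|g_k\|(u_k-e_k)$, where $u_k\perp e_k$. The standard start is $u_0=0$. The state $\sigma_k=(e_k,u_k)$ lies in the tangent bundle of the unit sphere, whose natural measure we denote by vol. By scale invariance, $\sigma_k$ determines $\sigma_{k+1}$.

Up to a common sign, $(q_k,r_k)=(e,\ A(e-u)-e/\alpha)$, where $1/\alpha=(e-u)^TA(e-u)$. Thus $F^k$ is a function $F(\sigma_k)$ of the state, and
$$F(\sigma)\in\mathcal H,\qquad F(\sigma)=\hat F(\sigma)+O(\|u\|^2),\qquad \hat F_i:=\lambda_ie_iu_i.\tag{5.1}$$
For the first claim, note that $X(0)=1-G(0)/\alpha$ and $W(0)=G(0)/\alpha^2-1/\alpha$, so $\Delta(0)=1$. The second follows from Lemma 2.1 with $p=Au$. If all $e_i\ne0$, the map $u\mapsto\hat F$ is an isomorphism from $e^\perp$ to $\mathcal H$, with Jacobian $\asymp\prod_i|e_i|$.

We need one more generic condition on $\phi\in\mathcal H$:
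$$D(\phi):=\sum_i\frac{\phi_i}{\lambda_i}\log|\phi_i\pi_i|\ne0.\tag{5.2}$$
For $n=2$, we have $D=(\phi_1/\lambda_1)\log(\lambda_1/\lambda_2)$. For $n\ge3$, the Hessian of $D$ is nondegenerate on $\mathbb R^n$ and so cannot vanish on a hyperplane. By analyticity in each orthant, (5.2) holds almost everywhere on $\mathcal H$.

Take $\gamma=1/8$. Let $\Xi$ be a compact set of states with $\|u\|\le1$ at which $\hat F$ is admissible and satisfies (5.2). It can have nearly full measure. Put
$$\Omega=\{(e,\varepsilon u):(e,u)\in\Xi\}.$$
After scaling $g_0$, Lemma 4.4 applies on $\Omega$ with $k_0=0$ for small $\varepsilon$. We take for $\mathcal K$ a small neighborhood of $\hat F(\Xi)$, and choose $\varrho$ so that (5.2) holds on the part of $\mathcal H$ within $2\varrho$ of $\mathcal K$.

The first lemma bounds numbers of visits by volumes, in the spirit of Kac [6].

**Lemma 5.1.** *For small $\varepsilon$, every Borel set $V$ of states and every $R$,*
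$$\int_\Omega\#\{k:\sigma_k\in V,\ \Lambda_k<R+1\}\,d\mathrm{vol}\lesssim e^{(n-1)R}\,\mathrm{vol}(V).$$

*Proof.* One iteration is an FR step followed by the damping $(e,\bar u)\mapsto(e,h\bar u)$.

Identify states with pairs $(g,w)$ satisfying $g^Tw=0$, modulo $(g,w)\sim(tg,w/t)$ for $t>0$. The FR step is
$$w'=w-\frac g{\|g\|^2},\qquad g'=g+\frac{Aw'}{w'^TAw'}.$$
It is injective, and $w'^Tdg'=w^Tdg-\frac12\,d\log(\|g\|^2w'^TAw')$. Thus it is symplectic and preserves vol.

At the state $(e,t\bar u)$, the cosine used in the damping is
$$c(t)=\cos\angle\Big(e,\ te-\frac{A\bar u}{\bar u^TA\bar u}\Big).$$
The second vector has inner product $-1$ with $\bar u$, so $|c'(t)|\le\|\bar u\|$. At iteration $j$ we have $\|\bar u\|\asymp B_j$ and $|c(1)|\|\bar u\|\lesssim\theta_j$. The Jacobian of the damping is therefore $h_j^{n-1}(1+O(\theta_j))$. By (4.9), the Jacobian of $\sigma_0\mapsto\sigma_k$ is $\asymp(\theta_k/\varepsilon)^{n-1}$.

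The damping is injective on the union of these orbits. Otherwise $t\,h(c(t))=h(c(1))$ for some $t<1$. Then $1-t\lesssim c(1)^2$, so $|c(t)|\lesssim|c(1)|$ and
$$(1-t)h(c(t))=h(c(t))-h(c(1))\lesssim\varepsilon(1-t).$$
This contradicts $h(c(t))\ge h(c(1))\gtrsim1$.

Finally, suppose that $\sigma_l\in\Omega$ for some $l\ge1$. Then $\theta_l\asymp\varepsilon$ and $B_{l-1}\lesssim\varepsilon$, so $|c_{l-1}|\gtrsim1$. Each return to $\Omega$ thus reduces $\theta$ by a fixed factor, and an orbit returns only boundedly often. By injectivity, a given state equals $\sigma_k$ for only boundedly many pairs $(k,\sigma_0)$ with $\sigma_0\in\Omega$. A change of variables completes the proof. □

**Lemma 5.2.** *For almost every start in $\Omega$, $\Lambda_k\ge k^{1/n-o(1)}$.*

*Proof.* If $R\le\Lambda_k<R+1$, then $\sigma_k$ lies in the set $V_R$ where $|F_i(\sigma)|\asymp e^{-R}$ for all $i$.

In each orthant of the sphere, use the roots $\omega_1,\dots,\omega_{n-1}$ of $e$ as coordinates. These are the classical elliptic coordinates [8]. Put $\zeta_j=e^T(A-\omega_j)^{-1}u$. Differentiating (4.4) gives $u^Tde=-\frac12\sum_j\zeta_j\,d\omega_j$. Hence vol is a constant multiple of $d\omega\,d\zeta$.

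At $\omega_j$ we have $G=0$ and $X=1-\omega_j\zeta_j$. By (2.3),
$$\zeta_j=\frac{1\pm\sqrt{\Delta(\omega_j)}}{2\omega_j}.$$
For each choice of signs, change variables from $\zeta$ to $F\in\mathcal H$. The Jacobian is at most a constant times
$$\prod_j\Big(\min_i|\omega_j-\lambda_i|\,\sqrt{\Delta(\omega_j)}\Big)^{-1}.$$
Near $\lambda_i$, each factor is $\asymp|(\omega_j-\lambda_i)(\omega_j-\lambda_i')|^{-1/2}$, where $\lambda_i'$ is the zero of $\Delta$ at distance $\asymp e^{-R}$ from $\lambda_i$. Its integral is $O(R)$. Therefore
$$\mathrm{vol}(V_R)\lesssim R^{n-1}e^{-(n-1)R}.$$
By Lemma 5.1, the sum $\sum_k\Lambda_k^{-n}(\log\Lambda_k)^{-2}$ is integrable over $\Omega$, and hence finite almost everywhere. Its terms are nonincreasing, so $k=O(\Lambda_k^n\log^2\Lambda_k)$. □

The opposite inequality requires showing that steps with appreciable damping are rare.

**Lemma 5.3.** *For almost every start in $\Omega$, $\Lambda_k\le k^{1/n+o(1)}$.*

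*Proof.* Fix $0<\delta<1/2$. Since $\Lambda_k\to\infty$, we consider only large values of $\Lambda_k$.

Call $j$ *active* if $|c_j|\ge\Lambda_j^{-4n}$. In that case $\|u_{j+1}\|\asymp B_j\lesssim\theta_j\Lambda_j^{4n}$, and (2.2) gives $|q_{j+1,i}|\gtrsim\Lambda_j^{-4n}$ for all $i$. By (4.4), the roots of $q_{j+1}$ have distance $\gtrsim\Lambda_j^{-8n}$ from the eigenvalues. At these roots, $X(q_{j+1},p_{j+1})=o(1)$ and $X(q_{j+1},r_{j+1})=1+o(1)$.

Consequently, for any reference index with $\theta\asymp\theta_j$, both $Z_{j+1}$ and $Z_{j+1}^*$ equal $Y_j+o(1)$, where
$$Y_{j,i}=-\tfrac12\log(q_{j+1,i}^2|\pi_i|)=O(\log\Lambda_j).$$

Let $j<j'$ be consecutive active indices. Call the pair *long* if $j'-j>\Lambda_{j+1}^{n-1-\delta}$. Otherwise, Lemma 4.2 with $\chi=\Lambda_{j+1}^{-4n}$ gives
$$\Big(\sum_{l=j+1}^{j'}\log B_l\Big)\mathbf 1=Y_{j'}-Y_j+L(F^{j+1})m+o(1),\qquad \|m\|\lesssim\Lambda_{j+1}^{n-1-\delta}.\tag{5.3}$$
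Write $m=t\mathbf 1+w$, with $t\in\mathbb Z$ and $w_n=0$.

**Case (i): $w=0$.** By Lemma 4.1 and the bound on $B_{j'}$, the sum in (5.3) is at most $-\Lambda_{j+1}/2$. Thus $t\ge1$. From $j$ to $j'$, the difference $Y_{\cdot,1}-Y_{\cdot,2}$ changes by
$$-t\log\frac{|F_1^{j+1}\pi_1|}{|F_2^{j+1}\pi_2|}+o(1).$$
By (4.1) and regularity, this logarithm has a fixed sign along the orbit and is bounded away from zero. Hence, while $\Lambda\in[R,2R]$, at most $O(\log R)$ pairs of this kind occur in succession.

**Case (ii): $w\ne0$.** Put $R=\lfloor\Lambda_{j+1}\rfloor$ and $\hat F(\sigma_{j+1})=e^{-R}\phi$. By (5.1), $\phi$ lies in a fixed compact subset of $\mathcal H$ on which all entries are nonzero and (5.2) holds. We may also replace $F^{j+1}$ by $e^{-R}\phi$ in (5.3).

Subtracting the last component of (5.3) from the others gives an equation in $\mathbb R^{n-1}$:
$$t\,v(\phi)+b_w(\phi)=Rw+O(\log R).\tag{5.4}$$
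Here $v_i=\log|\phi_i\pi_i|-\log|\phi_n\pi_n|$ and $\|b_w\|_{C^1}\lesssim\|w\|$. Since $\sum_{i<n}\phi_iv_i/\lambda_i=D(\phi)\ne0$, we have $\|v\|\asymp1$. Therefore
$$|t|\asymp R\|w\|,\qquad \|w\|\lesssim R^{n-2-\delta}.$$
For $n=2$ and large $R$, this is impossible.

For $n\ge3$, fix $w$ and $\phi_n$. As $\phi$ varies in this slice of $\mathcal H$, the differential of $v$ fills the hyperplane $\sum_{i<n}\phi_i\,dv_i/\lambda_i=0$, which does not contain $v$. Thus $(\phi,\tau)\mapsto\tau v(\phi)$ is a local diffeomorphism for $|\tau|\asymp1$. By compactness, the same holds uniformly after adding $b_w/(R\|w\|)$, whose $C^1$ norm is $O(1/R)$.

Divide (5.4) by $R\|w\|$ and put $\tau=t/(R\|w\|)$. The real solutions $(\phi,\tau)$ form a set of measure $\lesssim(\log R/(R\|w\|))^{n-1}$. A solution remains one, with a larger constant, when $t$ varies over a unit interval. So the possible $\phi$ in the slice have measure $\lesssim(\log R)^{n-1}(R\|w\|)^{2-n}$. Integrating over $\phi_n$ and summing over $w\in\mathbb Z^{n-1}$ gives a total measure $\lesssim R^{-\delta}(\log R)^{n-1}$.

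The integral of $\prod_i|e_i|^{-1}$ over the unit vectors with all $|e_i|\gtrsim R^{-4n}$ is $O(\log^nR)$. Hence the possible states $\sigma_{j+1}$ have volume $\lesssim e^{-(n-1)R}R^{-\delta}\log^{2n}R$.

By Lemma 5.1, the sum of $\Lambda_{j+1}^{-1+\delta/2}$ over all pairs in Case (ii) is finite almost everywhere. For almost every start, only $O(R^{1-\delta/2})$ such pairs occur before $\Lambda$ exceeds $2R$.

**Conclusion.** Consider the indices with $\Lambda_j\in[R,2R]$, and suppose that there are at most $R^n$ of them. The inactive ones increase $\Lambda$ by $o(1)$ in total, and each active one increases it by $O(1)$. Hence $\gtrsim R$ of them are active.

By Cases (i) and (ii), $\gtrsim R/\log R$ of the consecutive pairs are long. In either event, there are at least $R^{n-2\delta}$ indices with $\Lambda_j\in[R,2R]$ for large $R$. Thus $\Lambda_k=O(k^{1/(n-2\delta)})$. Let $\delta\to0$ along a sequence. □

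The second main result follows.

**Theorem 5.1.** *Let $f(x)=\frac12x^TAx$, where $A$ is positive definite with $n\ge2$ simple eigenvalues. Start Algorithm 1 with $d_0=-g_0+\|g_0\|u_0$, where $u_0\perp g_0$. Among the states $(g_0/\|g_0\|,u_0)$ with $\|u_0\|\le\varepsilon$, the proportion for which the algorithm does not terminate and*
$$\lim_{k\to\infty}\frac{\log\log(1/\|g_k\|)}{\log k}=1+\frac1n$$
*tends to one as $\varepsilon\to0$.*

*Proof.* Lemmas 5.2 and 5.3 give $\Lambda_k=k^{1/n+o(1)}$ almost everywhere on $\Omega$. By (4.10), for large $k$,
$$\log(1/\|g_k\|)\asymp\sum_{j<k}\Lambda_j=k^{1+1/n+o(1)}.$$
The proportion occupied by $\Omega$ equals that occupied by $\Xi$, which can be taken arbitrarily close to one. □

## 6. Conclusions

Under exact line search, the angle factors in hDL⁺ repair a small loss of conjugacy without a restart. Near a generic nondegenerate minimizer, they give $n$-step superlinear convergence from a set of starting points of density one. On quadratics with simple eigenvalues and a slightly perturbed initial direction, the typical rate is $\exp(-k^{1+1/n+o(1)})$.

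These results are local and asymptotic, and their constants depend on the dimension and the spectrum. They do not cover repeated eigenvalues or a fixed inexact Wolfe tolerance. We have proved the exponent $1+1/n$ only for quadratics; whether it also holds in the setting of Theorem 4.1 remains open.
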